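# Lossless Data-driven Estimator Synthesis for Almost Constant Real Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators can be synthesized from data with instantaneous noise by semidefinite programming, but the known conditions are only sufficient. We give a sequence of programs, indexed by a memory length, together with a converse. The converse concerns causal linear models that satisfy the noise bounds, have self-adjoint entries and are time-invariant, each up to a tolerance. At zero tolerance, these are the consistent real matrices. Suppose that these matrices form a bounded set containing a stable system, and that the estimated signal depends on the state. Then the programs converge to the vanishing-tolerance limit of the best worst-case $\ell_2$-gain over all causal estimators, including nonlinear and adaptive ones. If time variation is unrestricted, the first program is already exact. If the entries must also almost commute and all consistent systems are stable, the limit is instead the optimal gain of linear time-invariant estimators for constant parameters. An example shows that both converses fail at zero tolerance.

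## I. Introduction

Set-membership methods certify an unknown system by certifying every model that explains the data. Consider the regression model

$$Y_k=\theta X_k+W_k .$$

One quadratic bound on all noise samples gives one quadratic matrix inequality (QMI), which the matrix S-lemma handles exactly [3]. With instantaneous noise, every sample has its own bound. The set $\Sigma$ of consistent matrices is then an intersection, and one multiplier per sample gives only sufficient conditions [3], [4]. Recent work develops further outer approximations [5], [6].

Convex estimator synthesis needs QMIs in $\theta$ rather than $\theta^\top$ [2]. Brändle and Allgöwer [1] construct them for instantaneous noise from a prior bound on $\theta$. They observe that the two descriptions differ, suggest combining them, and identify the S-lemma as a remaining source of conservatism. The underlying question is how well one can estimate at all from given data, and whether a convex program reaches that level. An answer needs a lower bound for every estimator, including adaptive ones such as those in [7].

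We answer this question for parameters that are almost constant in the following sense. A causal linear operator is a constant matrix exactly if its entries are self-adjoint and commute with the delay. We allow an error $\delta$ in the noise bounds and in self-adjointness, and an error $\nu$ in the commutation. Let $\gamma^*(\delta,\nu)$ be the best gain of any causal estimator on these models. We formulate semidefinite programs (SDPs) of polynomial size, with memory $h$ and value $\gamma_h$. Suppose that $\Sigma$ is bounded and contains a stable system, and that the estimated signal depends on the state. Our main result is

$$\lim_{\epsilon\downarrow0}\gamma^*(\epsilon,\epsilon)\ \le\ \gamma_h\ \le\ \gamma^*(\delta,\nu)\qquad\text{for all }\delta>0,\ \ \nu>\frac{2\rho}{h+1},\tag{1}$$

where $\rho$ is an explicit radius of $\Sigma$. Thus the programs are lossless as $h\to\infty$.

A second theorem assumes that all systems in $\Sigma$ are stable, and requires the entries of the models to almost commute with each other. The limiting gain is then the optimal gain of linear time-invariant (LTI) estimators on $\Sigma$ itself. Any gap between the limit of the SDPs and the problem posed in [1] is therefore due to noncommuting entries.

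The closest earlier results are converse theorems for robustness analysis. Constant scalings are exact for time-varying norm-bounded blocks [8], [9], and dynamic scalings are exact for arbitrarily slow ones [10]. See [11] for a noncommutative treatment. For real parameters, Meinsma, Iwasaki and Fu [12] show exactness of $(D,G)$-scaling against self-adjoint operators, which are in general not causal. Savkin and Petersen [13] compare nonlinear and linear controllers under prescribed integral quadratic constraints. Here the uncertainty is an arbitrary intersection of off-center constraints, the offending model is both causal and almost self-adjoint, and it must defeat a nonlinear estimator.

Several ingredients are known. The multipliers combine the inclusion certificates of [14], [15] with slack variables and memory [16]. Convexity of robust estimation is established in [17]. We also use the Gramian interpretation of dual variables [18], least favorable spectra [19], the homotopy argument of [20], and the fact that triangular matrices can be nearly self-adjoint [21]. Our contribution is the converse, which converts a dual solution into a causal model that defeats a given estimator.

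*Notation:* The space of real square-summable sequences on $\mathbb Z$ is $\ell_2$, and $(Su)_t=u_{t-1}$. Norms are Euclidean, Hilbert space or induced norms, and $\|v\|_Z^2=v^\top Zv$. We set $\mathrm{He}(X)=X+X^\top$ and write $\mathbf 1$ for the all-ones vector. A *block operator* on a real Hilbert space $\mathcal H$ is a $p\times n$ array $T=(T_{ij})$ of bounded operators, viewed as a map $\mathcal H^n\to\mathcal H^p$. Its entrywise adjoint is $T^\sharp=(T_{ij}^*)$. Matrices are identified with arrays of multiples of the identity. Single operators such as $S$ act componentwise.

## II. Set-membership estimation

### A. Consistent Models

We collect all samples and priors in

$$\Sigma=\{\theta\in\mathbb R^{p\times n}\mid \|E_k\theta F_k+G_k\|\le1,\ k=1,\dots,N\}.\tag{2}$$

The bound $W_k^\top QW_k\preceq R$ of [1], with $R\succ0$, corresponds to $E_k=Q^{1/2}$, $F_k=X_kR^{-1/2}$ and $G_k=-Q^{1/2}Y_kR^{-1/2}$. The structural priors of [1] have the same form. An affine equation $l(\theta)=0$ is the pair of constraints $|l(\theta)\pm1|\le1$, which also covers singular $R$.

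**Assumption 1.** The set $\Sigma$ is nonempty and bounded.

In particular, the map $\theta\mapsto(E_k\theta F_k)_k$ is injective. We fix $\theta_0\in\Sigma$ and let $\rho$ be the norm of the matrix with entries $\max_{\theta\in\Sigma}|\theta_{ij}-\theta_{0,ij}|$.

A *lifted model* is a block operator $T$ with self-adjoint entries that satisfies the inequalities in (2). For each unit vector $u$, the matrix $(\langle u,T_{ij}u\rangle)$ lies in $\Sigma$. This bounds the norm of every entry of $T-\theta_0$ and gives

$$\|T-\theta_0\|\le\rho.\tag{3}$$

For $\delta\ge0$ and $\nu\in[0,\infty]$, let $\mathcal D(\delta,\nu)$ be the set of causal block operators $\Theta$ on $\ell_2$ with

$$\|E_k\Theta F_k+G_k\|\le1+\delta\ \ \forall k,\qquad\|\Theta-\Theta^\sharp\|\le\delta,\qquad\|S\Theta-\Theta S\|\le\nu.\tag{4}$$

The subset $\mathcal D_{\rm c}(\delta,\nu)$ is defined by the additional conditions

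$$\|\Theta_{ij}\Theta_{i'j'}-\Theta_{i'j'}\Theta_{ij}\|\le\delta\qquad\forall i,j,i',j'.\tag{5}$$

A causal self-adjoint operator is memoryless, so $\mathcal D(0,0)=\mathcal D_{\rm c}(0,0)=\Sigma$. For positive tolerances, both sets contain matrices that drift slowly in $\Sigma$, and stable filters whose frequency response stays sufficiently close to $\Sigma$. On windows of any fixed length, their elements approach constant matrices of $\Sigma$ as $\delta,\nu\to0$. They need not do so in norm on the whole time axis.

### B. Multipliers

Fix $h\ge0$ and put $q=(h+1)(p+n)$. Define

$$L_k(\theta)=\begin{bmatrix}I&E_k\theta F_k+G_k\\(E_k\theta F_k+G_k)^\top&I\end{bmatrix},\qquad U(\theta)=\begin{bmatrix}I&-I_{h+1}\otimes\theta\end{bmatrix}.$$

The $k$-th constraint in (2) is equivalent to $L_k(\theta)\succeq0$. For a matrix $\Lambda$ with $q\times q$ blocks $\Lambda_{bc}$, write $\Lambda[L]=\sum_{b,c}L_{bc}\Lambda_{bc}$. Let $\mathcal P_h$ be the cone of symmetric $P\in\mathbb R^{q\times q}$ for which there are $\Upsilon$ and $\Lambda_k\succeq0$ with

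$$P+\mathrm{He}(\Upsilon U(\theta))=\sum_{k=1}^N\Lambda_k[L_k(\theta)]\qquad\forall\theta\in\mathbb R^{p\times n}.\tag{6}$$

Both sides are affine in $\theta$, so (6) consists of $pn+1$ linear matrix equations.

For $f=(w^0,\dots,w^h,z^0,\dots,z^h)\in\mathcal H^q$, with $w^a\in\mathcal H^p$ and $z^a\in\mathcal H^n$, define the residual

$$\varepsilon(T,f)=\max_a\|w^a-Tz^a\|.$$

**Lemma 1.** Suppose Assumption 1 holds.

i) For each $P\in\mathcal P_h$ there is a constant $c$ with the following property. If $T$ has self-adjoint entries and satisfies (2) with right-hand side $1+\delta$, $\delta\ge0$, then
$$\langle f,Pf\rangle\ge-c\,\delta\|f\|^2-c\,\varepsilon(T,f)\|f\|\qquad\forall f\in\mathcal H^q.$$

ii) Let $\Gamma\ne0$ be symmetric with $\mathrm{tr}(P\Gamma)\ge0$ for all $P\in\mathcal P_h$. Then $\Gamma\succeq0$. If $\Gamma=\Psi^\top\Psi$ with $\Psi\in\mathbb R^{r\times q}$ of full row rank, and $f$ lists the columns of $\Psi$, then $\varepsilon(T,f)=0$ for some lifted model $T$ on $\mathbb R^r$.

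*Proof.* i) Splitting $\Lambda_k$ into rank-one terms gives $\Lambda_k[L]=\sum_lR_{kl}^\top LR_{kl}$ for some matrices $R_{kl}$. Since (6) is affine and the $T_{ij}$ are self-adjoint, we may substitute $T$ for $\theta$:

$$\langle f,Pf\rangle+2\langle f,\Upsilon U(T)f\rangle=\sum_{k,l}\langle R_{kl}f,L_k(T)R_{kl}f\rangle.$$

The claim follows from $L_k(T)\succeq-\delta I$ and $U(T)f=(w^a-Tz^a)_a$.

ii) Write $L_k(\theta)=L_{k,0}+\sum\theta_{ij}L_{k,ij}$ and $U(\theta)=U_0-\sum\theta_{ij}U_{ij}$. The minimum of $\mathrm{tr}(P\Gamma)$ subject to (6) is zero. This SDP is strictly feasible with $\Lambda_k=I$ and $\Upsilon=0$, because $\mathrm{tr}\,L_{k,ij}=0$. By strong duality, there are symmetric $V_{ij}$ with

$$\mathcal V_k:=L_{k,0}\otimes\Gamma+\sum_{i,j}L_{k,ij}\otimes V_{ij}\succeq0,\qquad\Gamma U_0^\top=\sum_{i,j}V_{ij}U_{ij}^\top.\tag{7}$$

Every diagonal block of $\mathcal V_k$ equals $\Gamma$, so $\Gamma\succeq0$. If $\Gamma v=0$, semidefiniteness implies that every block of $\mathcal V_k$ annihilates $v$. Thus $\sum L_{k,ij}\otimes V_{ij}v=0$ for all $k$, and injectivity gives $V_{ij}v=0$.

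Hence $V_{ij}=\Psi^\top T_{ij}\Psi$ with symmetric $T_{ij}$. Cancelling the full-rank factors in (7) yields $L_k(T)\succeq0$ and $\Psi U_0^\top=\sum T_{ij}\Psi U_{ij}^\top$. The columns of the last equation state that $w^a=Tz^a$. ∎

### C. Causal Approximation

The model in Lemma 1 ii) has no time ordering. The usual way to obtain causality is to multiply by a delay, but this preserves neither off-center constraints nor self-adjointness. We use the following substitute, which rests on the phenomenon in [21].

**Lemma 2.** For every $\epsilon>0$ there are $\kappa\in\mathbb N$, a strictly lower triangular $K\in\mathbb R^{\kappa\times\kappa}$ and a symmetric $K_0$ such that

$$\|K\|\le1,\qquad0\preceq K_0\preceq I,\qquad\|K-K_0\|\le\epsilon,\qquad\|K\mathbf 1-\mathbf 1\|\le\epsilon\sqrt\kappa.$$

*Proof.* For $0<\lambda<1$, put $b=-\log(1-\lambda)$ and

$$\varphi(\zeta)=-\frac{\log(1-\lambda\zeta)}{b}=\sum_{j\ge1}\frac{\lambda^j}{jb}\zeta^j .$$

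The coefficients are positive and sum to one. On the unit circle,

$$|\varphi|\le1,\qquad|\mathrm{Im}\,\varphi|\le\frac{\pi}{2b},\qquad\mathrm{Re}\,\varphi\ge-\frac{\log2}{b}.$$

Let $K$ and $K_0$ be the Toeplitz matrices with symbols $\varphi$ and $\max(\mathrm{Re}\,\varphi,0)$. The second symbol is even with values in $[0,1]$, and the symbols differ by at most $3/b$. The first three claims follow for $\lambda$ close to one, independently of $\kappa$. The $j$-th row sum of $K$ tends to one as $j\to\infty$, which gives the last claim for large $\kappa$. ∎

## III. Estimator Synthesis

As in [1], the plant is

$$\begin{bmatrix}x_{t+1}\\y_t\end{bmatrix}=\theta\begin{bmatrix}x_t\\d_t\end{bmatrix},\qquad\theta=\begin{bmatrix}A&B\\C&D\end{bmatrix},\qquad s_t=C_{\rm p}x_t+D_{\rm p}d_t.$$

Here $d$ is the performance input, $y$ is measured, and $s$ is to be estimated. The matrices $C_{\rm p}$ and $D_{\rm p}$ are known, and offline data provide $\Sigma$.

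Put $w_t=(x_{t+1},y_t)$ and $z_t=(x_t,d_t)$. For a causal block operator $\Theta$, the plant equation is $w=\Theta z$. We take $x_0=0$ and let all signals vanish for $t<0$. Each input then determines a unique trajectory.

A *causal estimator* is any sequence of Borel maps $(y_0,\dots,y_t)\mapsto\hat s_t$. It *has gain $\gamma$* on a set of models if $\|s-\hat s\|\le\gamma\|d\|$ for every model in the set and every square-summable $d$. Let $\gamma^*(\delta,\nu)$ and $\gamma^*_{\rm c}(\delta,\nu)$ be the infimal gains of causal estimators on $\mathcal D(\delta,\nu)$ and $\mathcal D_{\rm c}(\delta,\nu)$. An empty infimum is $\infty$.

**Assumption 2.** The $A$-block of $\theta_0$ is Schur stable, and $C_{\rm p}\ne0$.

### A. Synthesis Inequalities

Consider the window

$$\xi_t=(x_{t-h},d_{t-h},y_{t-h},\ \dots,\ x_t,d_t,y_t,\ x_{t+1}).$$

Let $J$ delete its last three blocks and $J_+$ its first three, so that

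$$J\xi_{t+1}=J_+\xi_t.\tag{8}$$

The matrices $J_d,J_y,J_s$ map $\xi_t$ to $d_t,y_t,s_t$. The injective matrix $M$ maps it to $(w_t,\dots,w_{t-h},z_t,\dots,z_{t-h})$. We search for $P\in\mathcal P_h$, $H=H^\top$ and $Z\succ0$ with

$$\begin{aligned}&\Omega:=\gamma^2J_d^\top J_d+J^\top HJ-J_+^\top HJ_+-M^\top PM\succ0,\\&\Omega+J^\top ZJ-J_+^\top ZJ_+-J_s^\top J_s\succ0\quad\text{on }\ker J_y.\end{aligned}\tag{9}$$

Let $\gamma_h$ be the infimal feasible $\gamma>0$. Minimizing $\gamma^2$ is an SDP. Its number of variables is linear in $N$ and polynomial in $h$ and the matrix dimensions. It involves neither $\theta_0$ nor the tolerances.

A solution defines the estimator

$$\hat\xi_t=\arg\min_{J_y\xi=y_t}\ \|\xi\|_\Omega^2+\|J\xi-\chi_t\|_Z^2,\qquad\chi_{t+1}=J_+\hat\xi_t,\qquad\hat s_t=J_s\hat\xi_t,\tag{10}$$

with $\chi_0=0$. The minimizer is linear in $(\chi_t,y_t)$, so (10) is an LTI system. For $h=0$, it has the order of the plant.

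### B. A Lower Bound for Causal Estimators

We first show that a finite estimation gain forces a bound on the plant trajectory.

**Lemma 3.** Suppose a causal estimator has gain $\gamma$ on all causal block operators within distance $\beta>0$ of a causal $\Theta$. Then the trajectories of $\Theta$ satisfy

$$\beta\|C_{\rm p}\|\,\|z\|\le\gamma(1+\|\Theta\|)\|d\|.$$

*Proof.* Let $\tilde z\neq0$ be the truncation of $z$ after time $t$. Choose $v$ with $\|v\|=\beta\|\tilde z\|/(1+\|\Theta\|)$ and $\|C_{\rm p}v\|=\|C_{\rm p}\|\|v\|$. Let $\vartheta$ be the direct feedthrough of $\Theta$ at time $t+1$. Define $e_t=(v,0)$ and $e_{t+1}=-\vartheta(v,0)$, and let $e$ vanish at all other times.

The operators $\Theta\pm e\langle\tilde z,\cdot\rangle/\|\tilde z\|^2$ are causal and within $\beta$ of $\Theta$. Under the input $d$, both produce the same $y_0,\dots,y_{t+1}$, while their states at time $t+1$ are $x_{t+1}\pm v$. One of the two estimation errors is therefore at least $\|C_{\rm p}v\|$. Letting $t\to\infty$ proves the claim. ∎

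The next lemma is the central step. It converts a Gaussian process and a lifted model into a bound for every causal estimator.

**Lemma 4.** Suppose Assumptions 1 and 2 hold, $\delta>0$ and $\nu>2\rho/(h+1)$. There are $\beta,c>0$, depending only on the problem data and $\delta,\nu,h$, with the following property.

Let $(\phi_t)_{t\ge0}$ be jointly Gaussian with $\phi_t\sim\mathcal N(0,I_r)$, and let $\xi_t=\Phi^\top\phi_t$ satisfy (8). Suppose that, for every $t$, the minimum mean square error in estimating $J_s\xi_t$ from $J_y\xi_0,\dots,J_y\xi_t$ is at least $\sigma_e$. Let $f$ list the columns of $\Phi M^\top$, let $T$ be a lifted model on $\mathbb R^r$, and put

$$\varepsilon=\varepsilon(T,f),\qquad\sigma_d=\mathbb E\|J_d\xi_0\|^2,\qquad\sigma_z=\|z^0\|^2.$$

i) If a causal estimator has gain $\gamma$ on $\mathcal D(\delta,\nu)$, then
$$\sigma_e\le\gamma^2(\sigma_d+\varepsilon^2/\beta^2),\qquad\sigma_z\le c\,\gamma^2(\sigma_d+\varepsilon^2/\beta^2).\tag{11}$$

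ii) Suppose $T=\sum_{m\ge1}\theta_m\otimes\Pi_m$, where $\theta_m\in\Sigma$ and the $\Pi_m$ are finitely many orthogonal projections that sum to $I$. If the processes $(\Pi_m\phi_t)_t$ are independent, gain $\gamma$ on $\mathcal D_{\rm c}(\delta,\nu)$ already implies (11).

*Proof.* Call a lifted model on $\ell_2$ *slow* if its commutator with $S$ has norm at most $2\rho/(h+1)$. The left-hand sides of (4) and (5) are Lipschitz on bounded sets. We can therefore fix $\beta\in(0,1]$ with two properties:

- Every causal operator within $3\beta$ of a slow lifted model lies in $\mathcal D(\delta,\nu)$.
- If $\|\Theta-\theta_0\|\le\rho$, perturbing $\Theta$ by at most $2\beta$ changes the left-hand sides of (5) by at most $\delta/2$.

By (8), $\|z^a\|^2=\sigma_z$ for all $a$. Put $\Delta=T-\theta_0$ and fix $\eta>\varepsilon/\beta$. Choose $\kappa,K,K_0$ from Lemma 2 such that

$$\rho\|K-K_0\|\le\beta,\qquad\varepsilon+\rho\sqrt{\sigma_z/\kappa}\,\|K\mathbf 1-\mathbf 1\|<\beta\eta.\tag{12}$$

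These quantities stay fixed while an integer $\ell$ tends to infinity. All $o(\cdot)$ terms are meant in probability.

*Step 1: a random signal.* Let $\mathcal I$ be an interval of $\tau=\kappa\ell^2$ times. Its deterministic starting point $t_0$ is chosen in Step 3. Fill $\mathcal I$ with $\kappa\ell$ independent copies of $(\phi_0,\dots,\phi_{\ell-1})$. Extend the result by zero and call it $\psi$. Define $x_t,d_t,y_t$ as the corresponding blocks of $\Phi^\top\psi_t$.

By (8), the window of this signal equals $\Phi^\top\psi_t$, except at $O(\ell)$ times near the ends of the copies. Each discrepancy has bounded second moment, so their total norm is $o(\ell)$.

Divide $\mathcal I$ into $\kappa$ consecutive intervals of length $\ell^2$. Let $\tilde O_j$ have the rows $\psi_t^\top/\ell$, with $t$ in the $j$-th interval. The matrix $\tilde O_j^\top\tilde O_j$ is an average of $\ell$ independent matrices with mean $I_r$ and uniformly bounded second moments. It therefore tends to $I_r$, and $\tilde O_j$ differs by $o(1)$ from its isometric polar factor.

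Placing these factors on their intervals defines an isometry $O:\mathbb R^\kappa\otimes\mathbb R^r\to\ell_2$. For $a=0,\dots,h$,

$$S^aw=\ell\,O(\mathbf 1\otimes w^a)+o(\ell),\qquad S^az=\ell\,O(\mathbf 1\otimes z^a)+o(\ell).\tag{13}$$

*Step 2: a causal model.* Define, entry by entry,

$$\Theta'=\theta_0+O(K\otimes\Delta)O^*,\qquad\Theta=\frac1{h+1}\sum_{a=0}^hS^{-a}\Theta'S^a.\tag{14}$$

Both operators are causal because $K$ is strictly lower triangular. By (3), $\|\Theta-\theta_0\|\le\rho$.

Let $\Theta_0'$ and $\Theta_0$ be given by (14) with $K_0$ in place of $K$. Diagonalizing $K_0$ exhibits $\Theta_0'$ as an orthogonal direct sum of $\theta_0$ and operators $\theta_0+\lambda\Delta$ with $\lambda\in[0,1]$. By convexity, $\Theta_0'$ and $\Theta_0$ are lifted models. Telescoping gives

$$S\Theta_0S^{-1}-\Theta_0=\frac{S(\Theta_0'-\theta_0)S^{-1}-S^{-h}(\Theta_0'-\theta_0)S^h}{h+1}.$$

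Thus $\Theta_0$ is slow, and $\|\Theta-\Theta_0\|\le\beta$ by (12).

From (13), we obtain

$$S^aw-\Theta'S^az=\ell\,O\big[\mathbf 1\otimes(w^a-Tz^a)+(\mathbf 1-K\mathbf 1)\otimes\Delta z^a\big]+o(\ell).$$

Applying $S^{-a}$ and averaging over $a$ yields

$$\|w-\Theta z\|\le\sqrt\tau\Big(\varepsilon+\rho\sqrt{\sigma_z/\kappa}\,\|K\mathbf 1-\mathbf 1\|+o(1)\Big).\tag{15}$$

In case ii), we have $\Theta=\theta_0+\sum_m(\theta_m-\theta_0)\otimes R_m$, where

$$R_m=\frac1{h+1}\sum_aS^{-a}O(K\otimes\Pi_m)O^*S^a.$$

The commutators in (5) are fixed linear combinations of the products $R_mR_{m'}$ with $m\ne m'$. Each term of such a product consists of contractions and a factor $(I\otimes\Pi_m)O^*S^bO(I\otimes\Pi_{m'})$ with $|b|\le h$.

Up to $o(1)$, an entry of this factor is $\ell^{-2}$ times a sum of at most $\ell^2$ products of components of $\Pi_m\psi_t$ and $\Pi_{m'}\psi_{t-b}$. Each product has mean zero and bounded variance, and is independent of all but $O(\ell)$ of the others. Hence all commutators of entries of $\Theta$ are $o(1)$.

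*Step 3: an exact trajectory.* Let $(w^{\rm p},z^{\rm p})$ be the response of $\theta_0$ to an input pulse of norm $\eta\sqrt\tau$ at time zero. By Assumption 2, we can choose $t_0>h+1$ such that the part of $z^{\rm p}$ from time $t_0-h$ on has norm at most one. Add this response to the random signal, and mark the sums by a bar.

The operator $\Theta-\theta_0$ reads and writes only samples from time $t_0-h$ on. Therefore

$$e=\bar w-\Theta\bar z=w-\Theta z-(\Theta-\theta_0)z^{\rm p}$$

vanishes for $t\le0$, and $\|e\|\le\|w-\Theta z\|+\rho$. By (12) and (15), $\|e\|\le\beta\eta\sqrt\tau=\beta\|\bar z_0\|$ with probability tending to one. On this event, the causal operator

$$\hat\Theta u=\Theta u+e\,\frac{\bar z_0^\top u_0}{\|\bar z_0\|^2}$$

is within $\beta$ of $\Theta$ and satisfies $\bar w=\hat\Theta\bar z$ exactly.

By the choice of $\beta$, all causal operators within $\beta$ of $\hat\Theta$ belong to $\mathcal D(\delta,\nu)$. In case ii), they belong to $\mathcal D_{\rm c}(\delta,\nu)$ with probability tending to one.

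*Step 4: the estimation error.* Equation (13) gives

$$\|\bar d\|^2=\tau(\sigma_d+\eta^2+o(1)),\qquad\|\bar z\|^2\ge\tau(\sigma_z-o(1)).$$

Since $\|\hat\Theta\|\le\|\theta_0\|+\rho+1$, Lemma 3 implies $\sigma_z\le c\gamma^2(\sigma_d+\eta^2)$ with a constant $c$ as stated. Moreover, with probability tending to one,

$$\sum_{t\in\mathcal I}\|\bar s_t-\hat s_t\|^2\le\gamma^2\tau(\sigma_d+\eta^2+o(1)).\tag{16}$$

For $t\in\mathcal I$, let $g_t=\bar s_t-\mathbb E[\bar s_t\mid\bar y_0,\dots,\bar y_t]$. This vector is centered Gaussian and independent of these measurements. The copies in Step 1 are independent and the pulse response is deterministic, so

$$\sigma_e\le\mathbb E\|g_t\|^2\le\sigma_s:=\mathbb E\|J_s\xi_0\|^2.$$

The estimation error is $g_t$ plus a function of the measurements. Anderson's inequality [22] states that $\mathbb P(\|g+v\|\le u)\le\mathbb P(\|g\|\le u)$ for centered Gaussian $g$ and fixed $v,u$. Applying it conditionally gives, for every $b>0$,

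$$\mathbb E\min(\|\bar s_t-\hat s_t\|^2,b)\ge\mathbb E\min(\|g_t\|^2,b)\ge\mathbb E\|g_t\|^2-\frac{\mathbb E\|g_t\|^4}b\ge\sigma_e-\frac{3\sigma_s^2}b.$$

The average of these truncated errors over $\mathcal I$ is bounded by $b$. We may therefore take expectations, use (16) and let $\ell\to\infty$. This gives

$$\sigma_e-3\sigma_s^2/b\le\gamma^2(\sigma_d+\eta^2).$$

Finally, let $b\to\infty$ and $\eta\downarrow\varepsilon/\beta$. ∎

### C. Lossless Synthesis

**Theorem 1.** Suppose Assumptions 1 and 2 hold, $h\ge0$ and $\gamma>0$.

i) If (9) is feasible, the estimator (10) is stable. It has gain $\gamma$ on $\mathcal D(\delta,\nu)$ whenever $\delta+h\nu$ is sufficiently small, and in particular on $\Sigma$. For $h=0$, we may take $\nu=\infty$.

ii) If (9) is infeasible, no causal estimator has a gain smaller than $\gamma$ on $\mathcal D(\delta,\nu)$, for any $\delta>0$ and $\nu>2\rho/(h+1)$.

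iii) The bounds (1) hold, and, with values in $[0,\infty]$,
$$\gamma_0=\lim_{\delta\downarrow0}\gamma^*(\delta,\infty),\qquad\gamma_\infty:=\lim_{h\to\infty}\gamma_h=\lim_{\delta\downarrow0}\gamma^*(\delta,\delta).$$

*Proof.* i) Let both inequalities in (9) hold with margin $\mu I$, $\mu>0$. If $J_y\xi=y_t$, the cost of $\xi$ in (10) equals the cost of $\hat\xi_t$ plus $\|\xi-\hat\xi_t\|^2_{\Omega+J^\top ZJ}$. Since $\xi-\hat\xi_t\in\ker J_y$,

$$\begin{aligned}\|\xi\|_\Omega^2+\|J\xi-\chi_t\|_Z^2\ge{}&\|J_+\xi-\chi_{t+1}\|_Z^2+\|J_s\xi-\hat s_t\|^2\\&+\mu\|\hat\xi_t\|^2+\mu\|\xi-\hat\xi_t\|^2.\end{aligned}\tag{17}$$

Taking $y_t=0$ and $\xi=0$ shows that $\|\chi_{t+1}\|_Z<\|\chi_t\|_Z$ for $\chi_t\ne0$. Hence the estimator is stable.

Let $\Theta\in\mathcal D(\delta,\nu)$. Consider a square-summable trajectory of $w=\Theta z+e$, where $e$ is an additional input supported on $t\ge0$. We apply Lemma 1 i) to $T=(\Theta+\Theta^\sharp)/2$ and $f=(M\xi_t)_t$. This $T$ satisfies (2) up to $O(\delta)$, and

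$$\varepsilon(T,f)\le(\delta/2+h\nu)\|z\|+\|e\|,$$

where $h\nu$ is read as zero for $h=0$.

Now sum (17) over $t\ge0$ with $\xi=\xi_t$. The terms with $H$ and $Z$ telescope, and the last two terms add up to at least $\mu\|\xi_t\|^2/2$. Thus

$$\|s-\hat s\|^2+\tfrac\mu2\|\xi\|^2\le\gamma^2\|d\|^2+c_1(\delta+h\nu)\|\xi\|^2+c_1\|e\|\|\xi\|,\tag{18}$$

with $c_1$ independent of $\Theta,\delta,\nu$. Suppose $c_1(\delta+h\nu)\le\mu/4$. For $e=0$, (18) gives the asserted gain. In general, it gives $\|z\|\le c_2(\|d\|+\|e\|)$ with a uniform $c_2$.

It remains to show that square-summable inputs $(d,e)$ produce square-summable trajectories. This holds for $\theta_0$. If it holds for one model in $\mathcal D(\delta,\nu)$, causality extends the last bound to truncated signals. By the small-gain argument, it then holds for all causal models at distance less than $1/c_2$. The set $\mathcal D(\delta,\nu)$ is convex, so finitely many such steps lead from $\theta_0$ to $\Theta$.

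ii) The pairs of left-hand sides in (9) form a convex set disjoint from the open cone of positive definite pairs. Separation gives $\Xi_1,\Xi_2\succeq0$ with $J_y\Xi_2=0$ and $\Xi=\Xi_1+\Xi_2\ne0$ such that

$$\mathrm{tr}(\Xi\Omega)+\mathrm{tr}\big(\Xi_2(J^\top ZJ-J_+^\top ZJ_+-J_s^\top J_s)\big)\le0$$

for all admissible $P,H,Z$. Scaling each variable separately, and then letting all three tend to zero, yields

$$\begin{gathered}\mathrm{tr}(PM\Xi M^\top)\ge0\quad\forall P\in\mathcal P_h,\qquad J\Xi J^\top=J_+\Xi J_+^\top,\\\Xi_3:=J_+\Xi_2J_+^\top-J\Xi_2J^\top\succeq0,\qquad\mathrm{tr}(J_s\Xi_2J_s^\top)\ge\gamma^2\,\mathrm{tr}(J_d\Xi J_d^\top).\end{gathered}\tag{19}$$

We construct a Gaussian process in which the part with covariance $\Xi_2$ stays hidden. Start with independent $u_0\sim\mathcal N(0,J\Xi_1J^\top)$ and $v_0\sim\mathcal N(0,J\Xi_2J^\top)$. At time $t$, use fresh randomness for each of the following draws.

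1. Draw $\xi_t^1$ from $\mathcal N(0,\Xi_1)$ conditioned on $J\xi_t^1=u_t$.
2. Draw $\xi_t^2$ from $\mathcal N(0,\Xi_2)$ conditioned on $J\xi_t^2=v_t$.
3. Draw $(v_{t+1},n_t)$ from $\mathcal N(0,\mathrm{diag}(J\Xi_2J^\top,\Xi_3))$ conditioned on $v_{t+1}+n_t=J_+\xi_t^2$.

Set $u_{t+1}=J_+\xi_t^1+n_t$. Let $\mathcal F_t$ be generated by $\xi_0^1,\dots,\xi_t^1$ and $n_0,\dots,n_{t-1}$.

Assume inductively that $u_t$ and $v_t$ have the laws of $u_0$ and $v_0$, and that $v_t$ is independent of $\mathcal F_t$. Then $\xi_t^i\sim\mathcal N(0,\Xi_i)$, and $\xi_t^2$ is independent of $\mathcal F_t$. By the definition of $\Xi_3$, the pair $(v_{t+1},n_t)$ has the product law in the third draw and is independent of $\mathcal F_t$. Hence $v_{t+1}$ is independent of $\mathcal F_{t+1}$. By (19), the covariance of $u_{t+1}$ is $J_+\Xi_1J_+^\top+\Xi_3=J\Xi_1J^\top$. This completes the induction.

The process $\xi_t=\xi_t^1+\xi_t^2$ is jointly Gaussian, has covariance $\Xi$ and satisfies (8). Its measurements $J_y\xi_t=J_y\xi_t^1$ are $\mathcal F_t$-measurable. Its minimum mean square estimation error is therefore at least

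$$\sigma_e=\mathrm{tr}(J_s\Xi_2J_s^\top)\ge\gamma^2\sigma_d.$$

Factor $\Xi=\Phi^\top\Phi$ with $\Phi$ of full row rank, and write $\xi_t=\Phi^\top\phi_t$. Since $M$ is injective, $\Psi=\Phi M^\top$ has full row rank. Lemma 1 ii) provides a lifted model with $\varepsilon=0$. Also $\sigma_z>0$, since otherwise all $z^a$ and $w^a=Tz^a$ would vanish, contradicting $\Xi\ne0$.

Suppose a causal estimator has gain $\gamma'$ on $\mathcal D(\delta,\nu)$. Lemma 4 gives $\sigma_z\le c\gamma'^2\sigma_d$, so $\sigma_d>0$. It also gives $\gamma^2\sigma_d\le\sigma_e\le\gamma'^2\sigma_d$. Thus $\gamma'\ge\gamma$.

iii) Statements i) and ii) give the left and right inequalities in (1). Put $\nu=\delta$, let $h\to\infty$, and then let $\delta\downarrow0$. For $\gamma_0$, use both statements with $h=0$ and $\nu=\infty$. ∎

The required memory is explicit. If any causal estimator has gain $\gamma$ on $\mathcal D(\delta,\nu)$ with $\delta,\nu>0$, then (9) with $h=\lfloor2\rho/\nu\rfloor$ is feasible at every level above $\gamma$. This memory does not depend on $\delta$ or on a stability margin. The tolerance guaranteed for the resulting LTI estimator is positive, but may be smaller than the original one.

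### D. Constant Parameters

Let $\gamma_{\rm LTI}$ be the infimal gain on $\Sigma$ of stable LTI estimators of any finite order. This is the quantity that [1] bounds from above. Theorem 1 gives $\gamma_{\rm LTI}\le\gamma_\infty$, and we do not claim equality in general. The next theorem shows that condition (5) accounts for the whole difference.

**Theorem 2.** Suppose Assumptions 1 and 2 hold and every $\theta\in\Sigma$ has a Schur stable $A$-block. Then

$$\gamma_{\rm LTI}=\lim_{\delta\downarrow0}\gamma^*_{\rm c}(\delta,\delta).$$

*Proof.* We first show that the limit is at most $\gamma_{\rm LTI}$. Fix a stable LTI estimator and any sequence $\Theta_l\in\mathcal D_{\rm c}(1/l,1/l)$. The sequence is bounded by Assumption 1.

Complexify, and pass to the $C^*$-algebra of bounded operator sequences modulo those tending to zero in norm. There the entries of $(\Theta_l)_l$ are self-adjoint and commute with each other and with $S$. Every character of the commutative $C^*$-algebra that they generate together with $S$ maps them to some $\theta\in\Sigma$, and maps $S$ to the unit circle. By the Gelfand representation, every matrix polynomial $g$ satisfies

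$$\limsup_{l\to\infty}\|g(\Theta_l,S)\|\le\max_{\theta\in\Sigma,\,|\zeta|=1}\|g(\theta,\zeta)\|.\tag{20}$$

By compactness, there is $j_0$ with $\|A^{j_0}\|\le1/4$ on $\Sigma$. Let $A_l,B_l$ be the blocks of $\Theta_l$. Then (20) gives $\|(SA_l)^{j_0}\|\le1/2$ for large $l$. The series $\sum_j(SA_l)^jSB_l$, which maps $d$ to $x$, thus converges uniformly for large $l$ and uniformly on $\Sigma$.

Truncate this series and the impulse response of the estimator, and apply (20). It follows that the upper limit of the gains on $\Theta_l$ is at most the gain on $\Sigma$. The sequence and the estimator were arbitrary, so the first inequality holds.

For the converse, consider the compact set of triples $(\theta,\omega,v)$ with $\theta\in\Sigma$, $\omega\in[-\pi,\pi]$ and $v$ a complex unit vector. Let $e^{i\omega t}\tilde\xi(\theta,\omega,v)$ be the steady-state window of $\theta$ under the input $e^{i\omega t}v$. For a probability measure $\mu$ on this set and a real finite impulse response filter $F$, put

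$$\mathcal C(\mu,F)=\int\|J_s\tilde\xi-F(e^{i\omega})J_y\tilde\xi\|^2\,d\mu.$$

This function is convex in $F$. It is affine and continuous in $\mu$, which ranges over a weak* compact convex set. The minimax theorem [23] therefore provides a measure $\mu$ with

$$\inf_F\mathcal C(\mu,F)=\inf_F\max_{\mu'}\mathcal C(\mu',F)\ge\gamma_{\rm LTI}^2.\tag{21}$$

Regard $L^2(\mu;\mathbb C)$ as a real Hilbert space. Let $\mathcal G$ be a linear isometry from it into a space of centered, jointly Gaussian real variables. Define $\xi_t=\mathcal G(e^{i\omega t}\tilde\xi)$ componentwise. This process is stationary, satisfies (8) and has $\sigma_d=1$. Gaussian conditional means are linear, so (21) allows us to take $\sigma_e=\gamma_{\rm LTI}^2$.

Fix $\delta>0$, and take the window length above such that $2\rho/(h+1)<\delta$. Partition $\Sigma$ into finitely many nonempty Borel sets $\Sigma_m$ of diameter at most $\epsilon$, and pick $\theta_m\in\Sigma_m$. Let $\mathcal H_m$ be the real span of the components of $1_{\Sigma_m}\tilde\xi$. These spaces are mutually orthogonal. Identify their sum with $\mathbb R^r$ by an orthonormal basis $b_1,\dots,b_r$, and let $\Pi_m$ project onto $\mathcal H_m$. Set

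$$\phi_t=\big(\mathcal G(e^{i\omega t}b_j)\big)_{j=1}^r,\qquad T=\sum_m\theta_m\otimes\Pi_m.$$

Then $\xi_t=\Phi^\top\phi_t$, where the columns of $\Phi$ are the coordinates of the components of $\tilde\xi$. The processes $\Pi_m\phi_t$ are independent because the underlying functions have disjoint supports. Since $w^a=\theta z^a$ pointwise, we have $\varepsilon(T,f)\le\epsilon\sqrt{\sigma_z}$.

By Lemma 4 ii), every gain $\gamma$ attained on $\mathcal D_{\rm c}(\delta,\delta)$ satisfies

$$\gamma_{\rm LTI}^2\le\gamma^2(1+\epsilon^2\sigma_z/\beta^2).$$

Neither $\beta$ nor $\sigma_z$ depends on the partition. Letting $\epsilon\to0$ completes the proof. ∎

### E. Comparison with Data-Informativity

The synthesis in [1] and [2, Theorem 4] finds an LTI estimator with state $\hat x$, a positive definite quadratic form $V$ and a multiplier $P$. After scaling, they satisfy

$$V(x_+,\hat x_+)-V(x,\hat x)+\begin{bmatrix}w\\z\end{bmatrix}^\top P\begin{bmatrix}w\\z\end{bmatrix}+\|s-\hat s\|^2<\gamma^2\|d\|^2\tag{22}$$

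for all nonzero $(w,z,\hat x)$.

**Corollary 1.** Suppose Assumption 1 and (22) hold. If $\langle f,Pf\rangle\ge0$ for all $f=(Tz,z)$ and all finite-dimensional lifted models $T$, then $\gamma_0\le\gamma$.

*Proof.* By Lemma 1 ii) and the bipolar theorem, $P$ lies in the closure of $\mathcal P_0$. Define $H$ and $Z\succeq0$ by

$$x^\top Hx=\min_{\hat x}V(x,\hat x),\qquad x^\top(H+Z)x=V(x,0).$$

Choosing the minimizing $\hat x$ in (22) gives the first inequality in (9). Choosing $\hat x=0$ and $y=0$ gives the second. Both are strict, so we can perturb $P$ into $\mathcal P_0$ and make $Z$ positive definite. ∎

The hypothesis on $P$ holds for QMIs derived from the constraints (2) by S-lemma sums, dualization, the stacking in [1, Lemma 1], or [1, Theorem 1] with its S-lemma certificate. Indeed, these steps apply to matrices of any size and remain valid when all data are replaced by their Kronecker products with $I_r$. The program with $h=0$ is therefore at least as good as every finite combination of these primal and dual steps, and it needs no separate prior.

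## IV. Example

We give an example that can be checked by hand. Let $0<\alpha<1$ and

$$x_{t+1}=ax_t+d_t,\qquad y_t=(d_t,\ ad_t),\qquad s_t=x_t.$$

The structure is imposed by affine equations. Two samples have $(x,d)=(\alpha,0)$, successor states $\pm(1-\alpha^2)$ and noise bound one. They leave exactly $a\in[-\alpha,\alpha]$.

**S-lemma and dualization.** The steps listed after Corollary 1 also remain valid for lifts with nonsymmetric entries. A planar rotation by $\pi/2$ in place of $a$ satisfies both sample constraints, since $(1-\alpha^2)^2+\alpha^2\le1$. It preserves the norm of the state. Summing the first inequality of (9) over its two coordinates, with $h=0$ and $d=0$, gives a contradiction. Hence (22) is infeasible for every multiplier derived from these constraints by those steps alone.

**Static multipliers.** If $P$ is any QMI multiplier valid on $\Sigma$, then (22) also covers arbitrary sequences $a_t\in[-\alpha,\alpha]$. After a unit pulse at time zero, the choices $a_1=\pm\alpha$ give the same measurements and $x_2=\pm\alpha$. Every such design therefore has $\gamma\ge\alpha$.

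On $\mathcal D(\delta,\infty)$, the structural equations hold up to $O(\delta)$, and $\|a\|\le\alpha+O(\delta)$. The estimator $\hat s_t=y_{1,t-1}$ has gain $\alpha/(1-\alpha)+O(\delta)$. By Theorem 1,

$$\alpha\le\gamma_0\le\frac\alpha{1-\alpha}.$$

**Multipliers with memory.** On $\mathcal D(\delta,\delta)$, the estimator $\hat s_t=y_{1,t-1}+y_{2,t-2}$ has error $(Sa)^2x$, up to a term of norm $O(\delta)\|d\|$. Conversely, at frequency zero an LTI estimator approximates $1/(1-a)$ by an affine function of $a$. The second difference at $-\alpha,0,\alpha$ bounds its error from below by $\alpha^2/2$. Thus

$$\frac{\alpha^2}2\le\gamma_{\rm LTI}\le\gamma_\infty\le\frac{\alpha^2}{1-\alpha}.$$

As $\alpha\to0$, the programs with memory improve on every static multiplier by an unbounded factor.

**Zero tolerance.** A nonlinear estimator can read a constant $a$ from the first nonzero input and then simulate the plant. Hence $\gamma^*(0,0)=0$. In contrast, Theorem 2 gives $\gamma^*(\delta,\delta)\ge\gamma_{\rm c}^*(\delta,\delta)\ge\alpha^2/2$ for every $\delta>0$. The positive tolerance in both converses is therefore necessary.

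## V. Conclusion

Under Assumptions 1 and 2, a sequence of SDPs computes the best gain that any causal estimator can guarantee from data with instantaneous noise, in the limit of almost constant real parameters. LTI estimators approach this value, and one SDP suffices if time variation is unrestricted. If all consistent systems are stable, any remaining gap to the best LTI design for constant parameters is due to noncommuting entries. We leave open how large this gap can be for measured data.
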